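# Optimal Polynomial-Time Lower Bounds on Cross-Validation Error along the Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution of an $\ell_2$-regularized classification problem at one regularization parameter confines the solution at any other parameter to a ball. Shibagaki et al. (2015) obtained a lower bound on the cross-validation (CV) error by counting the validation instances that the whole ball misclassifies. We give a bound that treats the instances jointly. It holds under the same assumptions, is never smaller, and is computable in polynomial time. Unless P = NP, it is minimax optimal among all polynomial-time bounds computed from one solution and the validation set, without the loss of any constant factor. For $n'$ Gaussian validation inputs in dimension $d$ with noisy labels, it reduces the number of training problems needed to certify an $\varepsilon$-approximate regularization parameter by a factor of order $\sqrt{\min\{d,\varepsilon n'\}}$, for every training set and convex loss.

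## 1 Introduction

Cross-validation examines finitely many regularization parameters, and by itself says nothing about the others. Shibagaki, Suzuki, Karasuyama and Takeuchi [1] closed this gap with a lower bound on the validation error that is a function of the parameter. Their main theorem places the unknown solution in a ball and counts an instance only if every point of the ball misclassifies it.

This count lets the unknown solution move in a different direction for each instance. In high dimension the loss is severe: each error may be corrected somewhere in the ball, although no single point corrects more than a few. In this paper we replace the count by a semidefinite bound in which all instances share one perturbation.

Our main contribution is to show that this bound is the best one available in polynomial time, in a minimax sense. We prove the following.

- The bound dominates that of [1] for every convex loss, every data set, and every exact or approximate solution (Theorem 3).
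- Its slack is controlled, independently of the dimension, by the number of errors that one perturbation can actually correct (Theorem 5).
- Unless P = NP, no polynomial-time bound using the same information has smaller worst-case slack. This holds on every class of inputs defined by concave limits on how fast the errors can disappear (Theorem 6).
- With it, a bisection algorithm certifies a parameter using a dimension-free number of training problems on large Gaussian validation sets. The bound of [1] needs order $\sqrt d$ times as many, however the parameters are chosen (Theorems 7 and 8).

**Related works.** The ball appears in Suzuki et al. [2], who also intersect two balls. Ndiaye et al. [3] derive balls from duality gaps and analyze the resulting grids. For classification, these works examine one instance at a time, as [1] does. Our bound can be added on top of each of them (§3.2).

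Joint certification has been used for adversarial robustness by Schuchardt et al. [4]. Closest to our bound are the halfspace disagreement testers of Diakonikolas et al. [5] and Gollakota et al. [6], which bound eigenvalues of margin-dependent covariance matrices. Corollary 4 is essentially a tester of that kind. Their weights are prescribed, and success is proved under distributional assumptions. We optimize the weights, prove a guarantee for every point set, and prove optimality.

Theorem 5 uses Gaussian rounding in the manner of Nesterov [7]. Theorem 6 follows Raghavendra's idea [8] of turning a solution of a relaxation into a hard instance. We avoid the Unique Games Conjecture by using the subspace construction of Guruswami et al. [9] and Briët et al. [10]. Hardness of minimizing the error of a halfspace is known [11]; Theorem 6 identifies exactly what remains achievable. The integral in Theorem 7 comes from certified Lipschitz optimization [12, 13].

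## 2 Problem Setup

Given training instances $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in[n]$, and a real-valued loss $\ell$ convex in its second argument, put $L(w):=\sum_i\ell(y_i,w^\top x_i)$ and

$$w^*_C:=\arg\min_{w}\ \tfrac12\|w\|^2+C\,L(w). \tag{1}$$

We assume $w_C^*\neq0$, since otherwise the whole path is zero. For validation instances $(x_i',y_i')$, $i\in[n']$, write $z_i:=y_i'x_i'$ and

$$E_v(w):=\frac1{n'}\sum_{i\in[n']}I(z_i^\top w<0),\qquad E_v^*:=\min_{C\in[C_l,C_u]}E_v(w_C^*).$$

A parameter $C$ is *$\varepsilon$-approximate* if $E_v(w_C^*)\le E_v^*+\varepsilon$. We study the two problems of [1]: to compute an approximation level for a given set of solutions, and to find an $\varepsilon$-approximate parameter. Appendix E treats $k$-fold CV.

A *reference solution* is a pair $(\hat w,\xi)$ with $\xi\in\partial L(\hat w)$ and $\hat w^\top\xi<0$. It is *exact* at $\tilde C$ if $\hat w=w^*_{\tilde C}$ and $\xi=-\hat w/\tilde C$. An approximate solution at $\tilde C$ qualifies as soon as its residual satisfies $\|\hat w+\tilde C\xi\|<\|\hat w\|$. Nothing is lost by the sign condition: when it fails, the ball below contains the origin and the bound of [1] is zero.

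## 3 Joint lower bounds as a function of the regularization parameter

We first describe which solutions are compatible with a reference solution. We then bound the validation error over this set and study the quality of the bound.

### 3.1 The set of possible solutions

For $C>0$ define

$$B_C:=\{w:(w-\hat w)^\top(w+C\xi)\le0\},\qquad \bar w:=\frac{\hat w-C\xi}{\|\hat w-C\xi\|},\qquad r:=\frac{\|\hat w+C\xi\|}{2\sqrt{-C\hat w^\top\xi}}. \tag{2}$$

For an exact reference solution, $\bar w=\hat w/\|\hat w\|$ and

$$r=\frac{|C-\tilde C|}{2\sqrt{C\tilde C}}=\sinh\Big(\tfrac12\big|\log(C/\tilde C)\big|\Big). \tag{3}$$

Throughout, $u$ denotes a vector orthogonal to $\bar w$.

**Lemma 1.**
(i) $w_C^*\in B_C$.
(ii) The sets $B_C$ and $\{\bar w+u:\|u\|\le r\}$ generate the same rays from the origin.
(iii) If $C'\le C\le C''$, then $B_C\subseteq B_{C'}\cup B_{C''}$.

Part (i) is from [1, 2]. The ball cannot be made smaller, even for the SVM.

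**Lemma 2.** Let $\tilde w\ne0$ and $C\neq\tilde C$, and form $B_C$ from $(\tilde w,-\tilde w/\tilde C)$. For every $w\in B_C$ there is a training set for which, with the hinge loss, $w^*_{\tilde C}=\tilde w$ and $w_C^*=w$.

Both lemmas are proved in Appendix A.

### 3.2 Validation error bounds

Put $m_i:=z_i^\top\bar w$ and $a_i:=z_i-m_i\bar w$. The signed score of instance $i$ at $\bar w+u$ is then $m_i+a_i^\top u$. By Lemma 1, the instances misclassified throughout $B_C$ form the set $\mathcal M:=\{i:m_i+r\|a_i\|<0\}$. Define

$$LB_{\rm ind}(C):=\frac{|\mathcal M|}{n'},\qquad LB_{\rm opt}(C):=\min_{\|u\|\le r}E_v(\bar w+u).$$

The bound in the main theorem of [1] is at most $LB_{\rm ind}$, with equality for exact reference solutions and $C\neq\tilde C$. (For $C<\tilde C$ and a nonzero residual, the score bounds printed in [1] have $\alpha+\delta$ and $\beta+\gamma$ where their derivation gives $\alpha-\gamma$ and $\beta-\delta$. We compare with the corrected form.) By Lemma 2, $LB_{\rm opt}$ is the largest bound that one exact solution can justify.

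Our bound rests on the function $q(t):=1-(1+t)^2$, which satisfies $q(\theta t)\le I(t<0)$ for all $t\in\mathbb R$ and $\theta\ge0$. Define

$$LB_{\rm joint}(C):=\frac1{n'}\Big(|\mathcal M|+\max_{\theta\ge0}\ \min_{\|u\|\le r}\ \sum_{i\notin\mathcal M}q\big(\theta_i(m_i+a_i^\top u)\big)\Big). \tag{4}$$

**Theorem 3.** For every reference solution the following hold.

(a) For every $C>0$,
$$E_v(w_C^*)\ \ge\ LB_{\rm opt}(C)\ \ge\ LB_{\rm joint}(C)\ \ge\ LB_{\rm ind}(C).$$

(b) For every $C\in[C',C'']$, we have $E_v(w^*_C)\ge\min\{LB_{\rm joint}(C'),LB_{\rm joint}(C'')\}$.

(c) For rational data, $LB_{\rm joint}(C)$ can be approximated from below within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

The proof is in Appendix A. By (b), finitely many evaluations give a staircase lower bound on all of $[C_l,C_u]$.

The inequality $E_v(w_C^*)\ge LB_{\rm joint}(C)$ stays true if $\mathcal M$ is enlarged by any instances known to be misclassified by $w_C^*$. The resulting bound therefore also dominates counts obtained from intersections of balls [2] or from duality gaps [3].

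Let $\Lambda$ denote (4) with $\mathcal M$ replaced by the empty set. Since $q\le1$, we have $\Lambda\le LB_{\rm joint}$. Choosing $\theta_i=1/|m_i|$ on a set $S$, and $\theta_i=0$ elsewhere, gives an explicit path from one eigenvalue.

**Corollary 4.** For an exact reference solution, every $S\subseteq\{i:m_i<0\}$ and every $C>0$,

$$LB_{\rm joint}(C)\ge\frac1{n'}\Big(|S|-\frac{(C-\tilde C)^2}{4C\tilde C}\,\lambda_{\max}\Big(\sum_{i\in S}\frac{a_ia_i^\top}{m_i^2}\Big)\Big).$$

### 3.3 Tightness and optimality

The *slack* of a bound is $E_v(\bar w)$ minus its value. We compare it with two functions of the radius $t\ge0$:

$$F(t):=\max_{\|u\|\le t}\frac{\#\{i:m_i<0\le m_i+a_i^\top u\}}{n'},\qquad D(t):=\max_{\|u\|\le t}\big(E_v(\bar w)-E_v(\bar w+u)\big).$$

Thus $F$ is the largest fraction of instances that one perturbation corrects, and $D\le F$ is the largest net decrease of the error. The slack of $LB_{\rm opt}$ is $D(r)$. A *profile* is a concave nondecreasing function $[0,\infty)\to[0,\infty)$.

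**Theorem 5.** If $\varphi$ is a profile and $F(t)\le\varphi(t^2)$ for all $t$, then

$$E_v(\bar w)-LB_{\rm joint}(C)\le3\int_0^\infty\varphi(4r^2/x)\,e^{-x}\,dx .$$

In particular, if $F(t)\le\kappa_0+\kappa_1t$ for all $t$, with $\kappa_0,\kappa_1\ge0$, the slack is at most $3\kappa_0+11\kappa_1r$.

The proof is in Appendix B. No such statement holds for $LB_{\rm ind}$. Take orthonormal vectors $e_0,\dots,e_{n'}$, an exact solution $e_0$, and $z_i=-\gamma e_0+e_i$ with $0<\gamma\le r$. Then

$$F(t)\le\min\Big\{1,\frac{t^2}{\gamma^2n'}\Big\}\le\frac{t}{\gamma\sqrt{n'}},\qquad LB_{\rm ind}(C)=0,\qquad LB_{\rm joint}(C)\ge1-\frac{r^2}{\gamma^2n'} .$$

We next show that no efficient method improves on (4) in the worst case. Fix positive rationals $\tilde C\ne C$. An *input* consists of a nonzero rational vector $\tilde w$, regarded as the exact solution at $\tilde C$, and a rational validation set. Its dimension and size are arbitrary.

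A procedure is *safe* if, on every input, its output is at most $E_v(w_C^*)$ for every hinge-loss training set with $w^*_{\tilde C}=\tilde w$. By Lemmas 1 and 2, this means that the output never exceeds $LB_{\rm opt}(C)$. For profiles $\varphi,\chi$, let $\mathcal K(\varphi,\chi)$ be the class of inputs with $F(t)\le\varphi(t^2)$ and $D(t)\le\chi(t^2)$ for all $t$.

**Theorem 6.** Assume $\mathrm P\ne\mathrm{NP}$. For every safe deterministic polynomial-time procedure $\mathsf A$ and all profiles with $\varphi(0),\chi(0)>0$,

$$\sup_{\mathcal K(\varphi,\chi)}\big(E_v(\tilde w)-\mathsf A\big)\ \ge\ \sup_{\mathcal K(\varphi,\chi)}\big(E_v(\tilde w)-LB_{\rm joint}(C)\big).$$

The proof is in Appendix C. The competitor $\mathsf A$ may be designed for the particular profiles, whereas (4) does not use them. So one bound is minimax optimal on all these classes simultaneously. The theorem does not assert that $LB_{\rm joint}=LB_{\rm opt}$ on each input.

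## 4 Algorithm

### 4.1 Problem 1: Certifying a given set of solutions

Let $LB^{\rm rev}_{\rm joint}$ be (4) computed with the validation labels reversed. Then $E_v(w_C^*)\le1-LB^{\rm rev}_{\rm joint}(C)$. Given reference solutions at $\tilde C_1,\dots,\tilde C_T$, let $E^{\rm best}$ be the smallest upper bound available at these parameters, from this inequality, from [1], or from an exact error.

Partition $[C_l,C_u]$ into intervals. On each interval, take the largest of the $T$ bounds supplied by Theorem 3(b). The smallest of the resulting values is at most $E_v^*$, so subtracting it from $E^{\rm best}$ gives a valid approximation level.

### 4.2 Problem 2: Searching for an $\varepsilon$-approximate parameter

We work with $s=\log C$ and exact solutions.

**Algorithm 1.** Start with the single active interval $[\log C_l,\log C_u]$. While active intervals remain:

1. Solve (1) at the midpoint of every active interval. Update the smallest validation error $E^{\rm best}$ seen so far and its parameter $C^{\rm best}$.
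2. For each active interval, compute from its midpoint solution the bound of Theorem 3(b), from below and within $\varepsilon/8$.
3. Discard the intervals whose bound is at least $E^{\rm best}-\varepsilon$. Replace each of the others by its two halves.

Return $C^{\rm best}$.

Since $E^{\rm best}$ never increases, Theorem 3(b) shows that the output is $\varepsilon$-approximate.

## 5 Number of training problems

Let $\varepsilon\in(0,1]$, and write

$$E(s):=E_v(w^*_{e^s}),\qquad \Delta(s):=E(s)-E_v^*+\varepsilon,\qquad \mathcal I:=\int_{\log C_l}^{\log C_u}\frac{ds}{\Delta(s)}\le\frac{\log(C_u/C_l)}{\varepsilon}.$$

Let $\operatorname{dis}(w,w')$ be the fraction of validation inputs with $(w^\top x_i')(w'^\top x_i')\le0$. Call the validation set *$(\kappa_0,\kappa_1)$-regular* if

$$\operatorname{dis}(w_C^*,w)\le\kappa_0+\kappa_1\angle(w_C^*,w)\qquad\text{for all }C\in[C_l,C_u]\text{ and }w\ne0.$$

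Algorithm 1 does not need to know or verify this property.

**Theorem 7.** If the validation set is $(\varepsilon/24,\kappa_1)$-regular, Algorithm 1 stops after solving at most $1+10K\mathcal I$ training problems, where $K:=\max\{1,6\kappa_1\}$.

For Gaussian inputs we can compare the two bounds on each individual training set.

**Theorem 8.** For each $p\in(0,1/2]$ there is a constant $c$ with the following property. Fix any training set and convex loss, and let $\delta\in(0,1)$. Draw the validation instances i.i.d. with $x_i'\sim N(0,I_d)$, each label having conditional probability at least $p$. Suppose

$$d\ge c,\qquad \varepsilon\le\frac1c,\qquad \varepsilon n'\ge c\log\frac{d\,(1+\log(C_u/C_l))}{\varepsilon\delta}.$$

Then, with probability at least $1-\delta$, both of the following hold.

(a) Algorithm 1 solves at most $1+c\sqrt{1+d/(\varepsilon n')}\;\mathcal I$ training problems.

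(b) Every set of exact solutions at parameters in $[C_l,C_u]$ that certifies level $\varepsilon$ through $LB_{\rm ind}$ has at least $\sqrt d\;\mathcal I/c$ members.

Appendix D contains both proofs. When $C_u\ge2C_l$, the ratio of the two counts is at least of order $\sqrt{\min\{d,\varepsilon n'\}}$. When $n'\ge d/\varepsilon$, the count in (a) is $O(1+\mathcal I)$, with no dimension factor. Remark 12 gives a training set on which (b) persists even if all the balls are intersected.

## 6 Conclusions and future works

Bounding the validation errors jointly gives a regularization path of lower bounds that dominates the path of [1] and is minimax optimal in polynomial time. It can also remove a factor $\sqrt d$ from the number of training problems.

Our counts concern training problems rather than running time. Evaluating (4) costs more than evaluating $LB_{\rm ind}$, although it needs no access to the training set, and we have not measured this trade-off experimentally. It remains open to find the optimal polynomial-time bound that uses several reference solutions together.

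## Appendix A. Proofs of Lemmas 1 and 2 and Theorem 3

**Proof of Lemma 1.** We have $-w_C^*/C\in\partial L(w_C^*)$. Monotonicity of $\partial L$ gives $(-w_C^*/C-\xi)^\top(w_C^*-\hat w)\ge0$, which is (i).

The set $B_C$ is the ball with center $o=(\hat w-C\xi)/2$ and radius $\rho=\|\hat w+C\xi\|/2$. Since $\|o\|^2-\rho^2=-C\hat w^\top\xi>0$, every point of $B_C$ is a positive multiple of some $\bar w+u$. The ray through $\bar w+u$ lies at distance $\|o\|\|u\|/\sqrt{1+\|u\|^2}$ from $o$. This is at most $\rho$ exactly when $\|u\|\le\rho/\sqrt{\|o\|^2-\rho^2}=r$, proving (ii).

For fixed $w$, the expression defining $B_C$ is affine in $C$. If it is positive at $C'$ and $C''$, it is positive between them. This proves (iii). ∎

**Proof of Lemma 2.** The condition $w\in B_C$ reads $(w-\tilde w)^\top(w/C-\tilde w/\tilde C)\le0$. It is symmetric in $(w,C)$ and $(\tilde w,\tilde C)$, so assume $C>\tilde C$. Put $f:=w/C$ and $g:=\tilde w/\tilde C-f$. Then

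$$0\le g^\top(w-\tilde w)=(C/\tilde C-1)\,g^\top\tilde w-C\|g\|^2,$$

so $g^\top\tilde w>0$ unless $g=0$. Choose a positive integer $N>\max\{f^\top w,f^\top\tilde w,g^\top\tilde w\}$. The training set consists of $N$ copies of $f/N$ and, if $g\ne0$, $N$ copies of $g/(g^\top\tilde w)$. All labels are $+1$.

The first group has margin below one at both $\tilde w$ and $w$, so its gradient is $-f$ at both points. The second group has margin exactly one at $\tilde w$, where its subdifferential contains $-g$. It has margin at least one at $w$, where its subdifferential contains $0$. Hence $-\tilde w/\tilde C\in\partial L(\tilde w)$ and $-w/C\in\partial L(w)$. ∎

**Proof of Theorem 3.** The first inequality in (a) follows from Lemma 1(i),(ii), because $E_v$ is constant on open rays. The second follows from $q(\theta t)\le I(t<0)$, and the third from taking $\theta=0$. Since $LB_{\rm opt}(C)=\min_{B_C}E_v$, part (b) follows from Lemma 1(iii).

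For (c), the case $r=0$ is immediate, so let $r>0$. On the space $\bar w^\perp$ define

$$\mathcal Q:=\{(\mu,U):U\succeq\mu\mu^\top,\ \operatorname{tr}U\le r^2\}.$$

This compact convex set consists of the moments $(\mathbb Eu,\mathbb Euu^\top)$ of random vectors with $\mathbb E\|u\|^2\le r^2$.

The S-lemma [14] says that if a quadratic $Q$ satisfies $Q(u)\ge\lambda$ on $\|u\|\le r$, then for some $\nu\ge0$ we have $Q(u)\ge\lambda+\nu(r^2-\|u\|^2)$ everywhere. Taking expectations gives

$$\min_{\|u\|\le r}Q(u)=\min_{(\mu,U)\in\mathcal Q}\mathbb E\,Q(u). \tag{5}$$

Thus the inner minimum $f(\theta)$ in (4) is a semidefinite program. The function $f$ is concave and continuous, with $f(0)=0$.

Put $N_i:=|m_i|+r\|a_i\|$. Indices with $N_i=0$ contribute nothing and can be omitted. If $f(\theta)\ge0$, then $(1+\theta_i(m_i+a_i^\top u))^2\le n'$ on the whole ball, so $\theta_iN_i\le1+\sqrt{n'}$. The maximum is therefore attained in this box.

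In the variables $\theta_iN_i$ and $u/r$, all coefficients are bounded by one. The function $f$ is Lipschitz in the variables and coefficients, with a constant polynomial in $n'$ and $d$, so the coefficients can be rounded to polynomially many bits. The rescaled set $\mathcal Q$ has polynomially bounded outer radius and inverse inner radius. The ellipsoid method [15] now evaluates $f$, and maximizes it over the box, within the stated time. Finally, membership in $\mathcal M$ is decided exactly by squaring the inequality $z_i^\top o+\rho\|z_i\|<0$, with attention to the sign of $z_i^\top o$. ∎

## Appendix B. Proof of Theorem 5

For $(\mu,U)\in\mathcal Q$ write $\Sigma:=U-\mu\mu^\top$, $s_i:=m_i+a_i^\top\mu$ and $\sigma_i^2:=a_i^\top\Sigma a_i$. Put

$$\psi_i:=\begin{cases}s_i^2/(s_i^2+\sigma_i^2),&s_i<0,\\0,&s_i\ge0,\end{cases}\qquad\qquad\Psi(\mu,U):=\frac1{n'}\sum_i\psi_i .$$

The term $\psi_i$ is Cantelli's lower bound on the probability that a score with mean $s_i$ and variance $\sigma_i^2$ is negative.

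**Proposition 9.** For $r>0$, the function $\Psi$ is convex on $\mathcal Q$ and $\Lambda=\min_{\mathcal Q}\Psi$.

*Proof.* By (5), $n'\Lambda=\max_{\theta\ge0}\min_{\mathcal Q}G$, where

$$G(\theta;\mu,U):=\sum_i\mathbb E\,q\big(\theta_i(m_i+a_i^\top u)\big)=\sum_i\big(-2\theta_is_i-\theta_i^2(s_i^2+\sigma_i^2)\big).$$

This function is continuous, concave in $\theta$ and affine in $(\mu,U)$. As $\mathcal Q$ is compact and convex, the minimax theorem allows the two operations to be exchanged. Maximizing each summand over $\theta_i\ge0$ gives $\psi_i$. In particular, $\Psi$ is a supremum of affine functions. ∎

**Proof of Theorem 5.** If $r=0$, the slack is zero. Otherwise let $(\mu,U)$ minimize $\Psi$, and for $m_i<0$ put $\tau_i^2:=a_i^\top Ua_i/m_i^2$. Evaluate $G$ at $\theta_i=1/|m_i|$ for the indices with $m_i<0$ and $\tau_i\le1$, and at $\theta_i=0$ for the rest. Each selected summand equals $1-\tau_i^2$, so

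$$E_v(\bar w)-\Lambda\le\frac1{n'}\sum_{m_i<0}\min\{1,\tau_i^2\}. \tag{6}$$

Draw $g\sim N(0,U)$ and an independent exponential variable $W$ of mean one, and set $u:=2g/\sqrt W$. Then $a_i^\top u/|m_i|$ is $2\tau_i$ times a Student variable with two degrees of freedom. The tail of that variable at $x$ is $\frac12(1-x/\sqrt{2+x^2})$. Hence, for $m_i<0$,

$$\Pr(m_i+a_i^\top u\ge0)=\frac12\Big(1-\frac1{\sqrt{1+8\tau_i^2}}\Big)\ge\frac13\min\{1,\tau_i^2\}.$$

The inequality holds because the middle expression is concave and increasing in $\tau_i^2$, with values $0$ at $0$ and $1/3$ at $1$.

The right side of (6) is therefore at most

$$3\,\mathbb EF(\|u\|)\le3\,\mathbb E\varphi(4\|g\|^2/W)\le3\,\mathbb E\varphi(4r^2/W),$$

where the last step is Jensen's inequality given $W$. Since $LB_{\rm joint}\ge\Lambda$, the first claim follows. For $\varphi(x)=\kappa_0+\kappa_1\sqrt x$, use $\mathbb EW^{-1/2}=\sqrt\pi$ and $6\sqrt\pi<11$. ∎

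## Appendix C. Proof of Theorem 6

We use the following published result.

**Proposition 10** (Smooth Label Cover; [9], as stated in [10, Theorem 2.1]). For all $\zeta,\gamma>0$ there are integers $R,k$, and an integer $t$ depending only on $\zeta$, for which the following problem is NP-hard. An instance is a regular graph $(V,\mathcal E)$ with a map $\pi_{ev}:[R]\to[k]$ for each edge $e$ and endpoint $v$, such that:

- every $\pi_{ev}$ is at most $t$-to-one;
- for each $v$ and $j\ne j'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$;
- for each $\delta>0$, every set of $\delta|V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.

A labeling $(j_v)$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(j_v)=\pi_{ev'}(j_{v'})$. The task is to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a $\zeta$ fraction.

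The next lemma is a scale-invariant version of the argument in [10, §3]. Scale invariance lets us control all radii at once.

**Lemma 11.** For each $\delta\in(0,1)$ there is an $R$ for which the following problem is NP-hard. Given the rational orthogonal projector $P$ onto a subspace $H\subseteq(\mathbb R^R)^V$, with $|V|$ a perfect square, distinguish between:

- **Yes:** some $b\in H$ has a standard basis vector in every block $b_v$.
- **No:** for every $b\in H$, at most a $\delta$ fraction of the blocks have $\|b_v\|_\infty>\delta\|b_v\|$.

*Proof.* Apply Proposition 10 with $\zeta=\delta^6/100$ and $\gamma=\delta^6/(1024t^4)$. Define $H$ by the equations

$$\sum_{j\in\pi_{ev}^{-1}(l)}b_v(j)=\sum_{j\in\pi_{ev'}^{-1}(l)}b_{v'}(j)\qquad(e=\{v,v'\}\in\mathcal E,\ l\in[k]). \tag{7}$$

Its projector is computable in polynomial time. A labeling satisfying all edges gives the Yes case.

Suppose the No property fails for some $b\in H$. Then $V':=\{v:\|b_v\|_\infty>\delta\|b_v\|\}$ spans at least $\delta^2|\mathcal E|/2$ edges. For $v\in V'$ put

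$$S_v:=\Big\{j:|b_v(j)|>\frac{\delta}{4t}\|b_v\|\Big\},\qquad T_v:=\Big\{j:|b_v(j)|>\frac\delta2\|b_v\|\Big\}.$$

Then $|S_v|\le16t^2/\delta^2$ and $1\le|T_v|\le4/\delta^2$. By a union bound over pairs of labels and over the two endpoints, at most $\gamma(16t^2/\delta^2)^2|\mathcal E|=\delta^2|\mathcal E|/4$ edges have an endpoint $v\in V'$ at which $\pi_{ev}$ is not injective on $S_v$. At least $\delta^2|\mathcal E|/4$ edges inside $V'$ remain.

Take a remaining edge $e=\{v,v'\}$ with $\|b_v\|\ge\|b_{v'}\|$. Choose $j$ with $|b_v(j)|>\delta\|b_v\|$, and let $l=\pi_{ev}(j)$. The other members of this fiber lie outside $S_v$, so the left side of (7) exceeds $\frac34\delta\|b_v\|$ in absolute value. On the right, the indices outside $S_{v'}$ contribute at most $\frac14\delta\|b_v\|$, and at most one index lies in $S_{v'}$. Such an index must therefore exist and belong to $T_{v'}$.

Labeling each $v\in V'$ by a uniform element of $T_v$ thus satisfies each remaining edge with probability at least $\delta^4/16$. Some labeling satisfies at least a $\delta^6/64>\zeta$ fraction of all edges. So the second case of Proposition 10 implies the No property.

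Finally, replacing $H$ by the direct sum of $|V|$ copies preserves both cases and makes the number of blocks a square. ∎

**Proof of Theorem 6.** Let $\omega\ge0$ be the supremum of the slack of $\mathsf A$ on $\mathcal K(\varphi,\chi)$. Suppose the theorem fails. Since $\Lambda\le LB_{\rm joint}$, there are an input in this class, with error $E_0:=E_v(\tilde w)$, and a rational $\eta\in(0,1)$ such that

$$\omega<E_0-\Lambda-4\eta. \tag{8}$$

Call it the *base input*. The symbols $n',m_i,a_i,\Lambda$ refer to it. It stays fixed, so everything derived from it is a constant of the reduction. We will use $\mathsf A$ to decide the problem of Lemma 11.

*Step 1: a rational near-minimizer.* Multiply all $z_i$ by $\|\tilde w\|$. This changes none of $E_v,F,D,\Psi$, and it makes the $m_i$ rational.

Mix a minimizer of $\Psi$ with an interior point of $\mathcal Q$, giving the latter weight $\eta$. By convexity and $0\le\Psi\le1$, the result is an interior point with $\Psi\le\Lambda+\eta$. A finite convex function is continuous in the interior. We can therefore move to a nearby interior point where $\|\tilde w\|\mu$ and $\|\tilde w\|^2\Sigma$ are rational and $\Psi\le\Lambda+2\eta$.

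At this point all $a_i^\top\mu$ and $\sigma_i^2$ are rational, and $\|\mu\|^2+\operatorname{tr}\Sigma<r^2$. Choose positive rationals $\alpha,\beta$ with

$$\alpha\ge\|\mu\|,\qquad\beta^2\ge\operatorname{tr}\Sigma,\qquad\alpha^2+\beta^2\le r^2 .$$

*Step 2: variables that nearly attain Cantelli's bound.* If $\sigma_i=0$, put $X_i:=0$. Otherwise choose a rational $\lambda_i>\max\{0,-s_i\}$ with $\lambda_i^2/(\lambda_i^2+\sigma_i^2)\le\psi_i+\eta$, and let

$$X_i:=\begin{cases}\lambda_i&\text{with probability }\sigma_i^2/(\lambda_i^2+\sigma_i^2),\\-\sigma_i^2/\lambda_i&\text{otherwise.}\end{cases}$$

In both cases $\mathbb EX_i=0$, $\mathbb EX_i^2=\sigma_i^2$ and $\Pr(s_i+X_i<0)\le\psi_i+\eta$.

Let $\varrho\ge1$ bound $\mathbb E|X_i|^3/\sigma_i^3$ over all $i$ with $\sigma_i>0$. Choose $\delta\in(0,1)$ so that

$$\delta':=(1+\varrho)\delta\le\eta\min\{\varphi(0),\chi(0)\},$$

and take an instance $(V,P)$ of Lemma 11 for this $\delta$.

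*Step 3: the new input.* Its space is $\mathbb R\times\mathbb R\times(\mathbb R^R)^V$ and its exact solution is $(1,0,0)$. Draw $i\in[n']$ and $v\in V$ uniformly, and draw $X\in\mathbb R^R$ with independent coordinates distributed as $X_i$. Form

$$z:=\Big(m_i,\ \frac{a_i^\top\mu}{\alpha},\ \frac{\sqrt{|V|}}{\beta}P\,\iota_v(X)\Big),$$

where $\iota_v(X)$ has block $v$ equal to $X$ and all other blocks zero.

There are $O(|V|)$ outcomes. Each is a rational vector, and its probability is a fixed rational divided by $|V|$. By repeating vectors we realize this distribution exactly as a validation set of size $O(|V|)$ with labels $+1$. Call the instances with index $i$ *group $i$*.

The error at $(1,0,0)$ is $E_0$. For a perturbation $u=(0,u_0,u')$, the score is

$$m_i+\frac{u_0}{\alpha}a_i^\top\mu+X^\top b_v,\qquad\text{where } b:=\frac{\sqrt{|V|}}{\beta}Pu'\in H. \tag{9}$$

*Step 4: the Yes case.* Let $b\in H$ have standard basis vectors as blocks. Take $u_0=\alpha$ and $u'=\beta b/\sqrt{|V|}$, so that $\|u\|\le r$. In group $i$ the score (9) is distributed as $s_i+X_i$. The error at this perturbation is therefore at most $\Psi+\eta\le\Lambda+3\eta$.

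*Step 5: the No case.* Fix any $u$, and let $b$ be as in (9). With $v$ uniform and $g\sim N(0,\Sigma)$ independent of it, define a random perturbation of the base input by

$$\tilde u:=\frac{u_0}{\alpha}\mu+\|b_v\|\,g .$$

Since $\mathbb E_v\|b_v\|^2=\|Pu'\|^2/\beta^2$, we have $\mathbb E\|\tilde u\|^2\le\|u\|^2$.

The Berry–Esseen theorem bounds the Kolmogorov distance between a sum of independent centered variables and the Gaussian of the same variance. The bound is the sum of the third absolute moments divided by the cube of the standard deviation. If $\|b_v\|_\infty\le\delta\|b_v\|$, it shows that $X^\top b_v$ is within distance $\varrho\delta$ of $N(0,\sigma_i^2\|b_v\|^2)$. When this variance is zero, the two laws coincide. All but a $\delta$ fraction of the blocks satisfy the condition. Hence, for every $i$,

$$\big|\,(\text{error rate of group }i\text{ at }u)-\Pr(m_i+a_i^\top\tilde u<0)\,\big|\le\delta'.$$

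Sum over the groups with $m_i<0$. The fraction of new instances corrected by $u$ is at most $\delta'$ plus the expected fraction of base instances corrected by $\tilde u$. By Jensen's inequality, this is at most

$$\mathbb E\varphi(\|\tilde u\|^2)+\delta'\le\varphi(\|u\|^2)+\delta' .$$

Summing over all groups shows in the same way that the net decrease of the error is at most $\chi(\|u\|^2)+\delta'$.

*Step 6: padding and decision.* After repeating the validation set if necessary, add copies of $(1,0,0)$ until they form a fraction $\eta$ of it. These instances are correct at every perturbation, so the errors and the functions $F,D$ are all multiplied by $1-\eta$.

In the No case, the choice of $\delta$ gives $(1-\eta)(\varphi+\delta')\le\varphi$ and $(1-\eta)(\chi+\delta')\le\chi$. The padded input thus belongs to $\mathcal K(\varphi,\chi)$, and the slack of $\mathsf A$ on it is at most $\omega$.

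In the Yes case, safety and Step 4 force the slack of $\mathsf A$ to be at least

$$(1-\eta)(E_0-\Lambda-3\eta)\ge E_0-\Lambda-4\eta .$$

By (8), a fixed rational threshold separates these two values. The padded input and the slack of $\mathsf A$ on it are computable in polynomial time. Lemma 11 then gives $\mathrm P=\mathrm{NP}$. ∎

## Appendix D. Proofs of Theorems 7 and 8

**Proof of Theorem 7.** For an exact solution at $\tilde s$, regularity gives $F(t)\le\varepsilon/24+\kappa_1t$. Let $h=|s-\tilde s|$. Including the numerical error, the slack of the bound at $s$ is at most $\varepsilon/4+Kh$. For $h\le1$ this follows from Theorem 5, (3) and $11\sinh(h/2)\le6h$. For $h>1$ it follows from $K\ge1$. Applying this in both directions, we get

$$|E(s)-E(\tilde s)|\le\varepsilon/4+K|s-\tilde s|. \tag{10}$$

Consider a round in which the active intervals have length $h$. A minimizer of $E$ lies either in a discarded interval or within $h/2$ of a midpoint just solved. In both cases

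$$E^{\rm best}\le E_v^*+\varepsilon+Kh/2 .$$

If the interval with midpoint $\tilde s$ is halved, then

$$E(\tilde s)-\varepsilon/4-Kh/2<E^{\rm best}-\varepsilon .$$

Since $E^{\rm best}\le E(\tilde s)$, this implies $\varepsilon<\frac23Kh$, so the algorithm terminates. The last two displays also give $E(\tilde s)<E_v^*+\varepsilon/4+Kh$. By (10), every $s$ in the halved interval satisfies

$$\Delta(s)<\tfrac32\varepsilon+\tfrac32Kh<\tfrac52Kh .$$

Count each halved interval as the integral of $1/h$ over it. For fixed $s$, the sum of $1/h$ over the dyadic lengths $h>2\Delta(s)/(5K)$ is at most $5K/\Delta(s)$. So at most $5K\mathcal I$ intervals are halved, and each causes two further training problems. ∎

**Proof of Theorem 8.** Let $\gamma_0$ be the power of two in $(2^{-14}\varepsilon,2^{-13}\varepsilon]$. Call the numbers $\gamma=2^j\gamma_0$, $j\ge0$, *scales*. Put $M:=\sqrt{1+d/(\gamma_0n')}$. For large $c$ we have $\gamma_0n'\ge1$, and so $M\le2\sqrt d$.

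Let $\bar w_s$ be the unit vector in the direction of $w^*_{e^s}$. Lemma 1 and (3) give

$$\angle(\bar w_s,\bar w_{s'})\le\arctan\sinh(|s-s'|/2)\le|s-s'|/2.$$

Hence there is a net of at most $1+\sqrt d\log(C_u/C_l)/\gamma_0$ unit vectors such that each $\bar w_s$ is within angle $\gamma_0/(2\sqrt d)$ of a net vector. The net does not depend on the validation set.

Below we use at most four events for each net vector and scale $\gamma$. Each fails with probability at most $\exp(-c'\gamma n')$, where $c'>0$ depends only on $p$. By the hypothesis on $n'$ and a union bound, all of them hold with probability at least $1-\delta$.

*Step 1: regularity.* Fix a net vector $\bar w$ and a scale $\gamma$. Write $x_i'=t_i\bar w+g_i$, where $t_i$ and $g_i\perp\bar w$ are independent standard Gaussians. Put $\omega_i:=\min\{1,\gamma^2/t_i^2\}$. Then $\mathbb E\omega_i\le4\gamma/\sqrt{2\pi}<1.6\gamma$, and Chernoff's bound gives $\sum_i\omega_i\le4\gamma n'$ except with probability $e^{-\gamma n'}$.

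For a fixed matrix $S$ and a standard Gaussian matrix $G$ with at most $d$ columns,

$$\Pr\big(\|SG\|>\|S\|_F+\|S\|(\sqrt d+x)\big)\le e^{-x^2/2}$$

by [16, Propositions 10.1 and 10.3]. Apply this given the $t_i$, with $S=\operatorname{diag}(\sqrt{\omega_i})$ and $x=\sqrt{2\gamma n'}$. It yields

$$\lambda_{\max}\Big(\sum_i\omega_ig_ig_i^\top\Big)\le3(6\gamma n'+d)\le18\gamma n'M^2 .$$

If $\bar w$ and $\bar w+u$ disagree on $x_i'$, then $|g_i^\top u|\ge|t_i|$, so $\omega_i+\omega_i(g_i^\top u)^2/\gamma^2\ge1$. Therefore

$$\operatorname{dis}(\bar w,\bar w+u)\le4\gamma+18M^2\|u\|^2/\gamma .$$

At the smallest scale $\gamma\ge M\|u\|$, the right side is at most $22\gamma\le22\gamma_0+44M\|u\|$. Since $\tan x\le2x$ on $[0,\pi/4]$, we obtain

$$\operatorname{dis}(\bar w,w)\le22\gamma_0+88M\angle(\bar w,w).$$

For angles above $\pi/4$ this inequality is trivial. Both $\operatorname{dis}$ and the angle satisfy the triangle inequality, so passing from the net to $\bar w_s$ gives

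$$\operatorname{dis}(\bar w_s,w)\le220\gamma_0+88M\angle(\bar w_s,w).$$

As $220\gamma_0\le\varepsilon/24$, Theorem 7 and (10) apply with $K=528M$. This proves (a).

*Step 2: errors near the decision boundary.* For a unit vector $w$ put $\zeta_i(w):=\sqrt d\,z_i^\top w/\|z_i\|$. For a net vector, $|\zeta_i|$ is $\sqrt d$ times the absolute value of one coordinate of a uniform point on the sphere. Thus $\mathbb E\zeta_i^2=1$, and for $d\ge3$ the density of $|\zeta_i|$ on $[0,1]$ is at least an absolute positive constant. Given $x_i'$, the sign of $\zeta_i$ is negative with probability at least $p$.

Hence there are constants $p_0\in(0,1)$ and $\Gamma$, depending only on $p$, with

$$\Pr(-\gamma\le\zeta_i\le-\gamma/2)\ge2p_0\gamma\quad(\gamma\le1),\qquad\Pr(|\zeta_i|\ge\Gamma)\le p_0/8 .$$

Moving from a net vector to a nearby $\bar w_s$ changes $\zeta_i$ by at most $\gamma_0/2$. Chernoff's bound then gives, for every $s$:

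- for each scale $\gamma\in[2\gamma_0,1]$, at least a fraction $p_0\gamma$ of the instances have $-2\gamma\le\zeta_i(\bar w_s)<0$;
- at most a fraction $p_0/4$ have $\zeta_i(\bar w_s)<-\Gamma-1$.

In particular $E_v^*\ge p_0$. We take $c$ large enough that $\varepsilon\le p_0/2$.

*Step 3: the reach of one solution.* Take an exact solution at $\tilde s$, and put $x:=\sqrt d\tanh(|s-\tilde s|/2)$. By (3), $LB_{\rm ind}(e^s)$ is the fraction of instances with $\zeta_i(\bar w_{\tilde s})<-x$. Suppose that

$$LB_{\rm ind}(e^s)\ge E_v^*-\varepsilon=E(\tilde s)-\Delta(\tilde s). \tag{11}$$

The right side is at least $p_0/2$, so the second item of Step 2 forces $x<\Gamma+1$.

If $\Delta(\tilde s)<p_0$, let $\gamma$ be the smallest power of two exceeding $\Delta(\tilde s)/p_0$. It is a scale in $[2\gamma_0,1]$. If $x\ge2\gamma$, the first item would give $LB_{\rm ind}(e^s)\le E(\tilde s)-p_0\gamma$, contradicting (11). So $x<2\gamma\le4\Delta(\tilde s)/p_0$.

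In either case $x\le(\Gamma+4)\Delta(\tilde s)/p_0$. For large $d$, the inequality $x<\Gamma+1$ gives $\tanh(|s-\tilde s|/2)\le1/2$, and so $|s-\tilde s|\le4x/\sqrt d$. Thus, for some $c_1=c_1(p)$,

$$|s-\tilde s|\le c_1\Delta(\tilde s)/\sqrt d. \tag{12}$$

*Step 4: counting.* We have $K/\sqrt d=O\big(\sqrt{1/d+1/(\varepsilon n')}\big)$, which is at most $1/(4c_1)$ for large $c$. By (10), $\Delta(s)\ge\Delta(\tilde s)/2$ on the interval (12). This interval therefore contributes at most $4c_1/\sqrt d$ to $\mathcal I$.

A certificate of level $\varepsilon$ requires (11) to hold at every $s$ for at least one of its solutions, because $E^{\rm best}\ge E_v^*$. Its intervals (12) must then cover $[\log C_l,\log C_u]$. It has at least $\sqrt d\,\mathcal I/(4c_1)$ solutions, which proves (b). ∎

**Remark 12.** Intersecting the balls does not in general remove the factor $\sqrt d$. Take the loss $\frac12\max\{0,1-yw^\top x\}^2$, the single training instance $(e_1,+1)$, and $[C_l,C_u]=[1/2,2]$. Then $w_C^*=\frac C{1+C}e_1$. Substitution in (2) shows that the ball obtained from $\tilde C$ contains $\frac C{1+C}(e_1+u)$ whenever $u\perp e_1$ and

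$$\|u\|\le\frac{|C-\tilde C|}{\sqrt C\,(1+\tilde C)} .$$

This radius is at least $\sinh(\frac14|\log(C/\tilde C)|)$. So any instance certified by the intersection of all the balls is also certified by the nearest solution at half the logarithmic distance. Inequality (12) holds with $2c_1$ in place of $c_1$, and Theorem 8(b) follows with a larger $c$.

## Appendix E. Extension to $k$-fold cross-validation

The $k$-fold CV error is the average of $k$ validation errors, weighted by the fold sizes. Take one reference solution for each fold, and average the bounds (4) with the same weights. For an interval of parameters, take the minimum over its two endpoints separately in each fold before averaging. Theorems 3 and 5 apply fold by fold. The result is a polynomial-time lower bound on the CV error that dominates the CV bound of [1].
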